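# From Large Step Sizes to Normalization: Lower Bounds for Step Size Rules in the Batch Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, logistic regression with gradient descent (LR+GD) turns into the batch perceptron as the step size grows. Tyurin (2024) proved that this limit finds a separator within $nR^2/\mu^2$ iterations, where $n$ is the number of samples, $R$ their radius and $\mu$ the margin. He also showed that normalizing the steps removes the factor $n$. We ask what other step sizes can achieve, and obtain three lower bounds.

First, no rule improves on normalization: even steps chosen with full knowledge of the data need $\Omega(R^2/\mu^2)$ iterations on four distinct points in $\mathbb R^3$. Second, the optimal complexity of rules whose spikes have relative height at most $\kappa$ is $\Theta((1+n/\kappa)R^2/\mu^2)$. In particular, $nR^2/\mu^2$ cannot be improved by any monotone rule. Third, spikes cannot be planned in advance. Every predetermined schedule needs $\Omega(n)$ iterations, and every polynomially bounded one needs $nR^2/\mu^2$ up to one logarithmic factor. We also prove an $\Omega(nR^2/\mu^2)$ bound for LR+GD itself under every non-increasing schedule, when $n\ge R/\mu$.

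## 1 Introduction

Let $\{(a_i,y_i)\}_{i=1}^n$ be a dataset with $a_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. Repeated samples are allowed. Only the vectors $b_i:=y_ia_i$ matter, and the task is to

$$\text{find }\theta\in\mathbb R^d\text{ with } b_i^\top\theta>0\text{ for all } i\in[n].\tag{1}$$

**Assumption 1.1.** We have $\|b_i\|\le R$ for all $i$, and some unit vector $\theta_*$ satisfies $b_i^\top\theta_*\ge\mu>0$ for all $i$.

Throughout, $n\ge10^4$ and $R/\mu\ge6000$. The letter $c$ denotes a positive universal constant, and constants are not optimized. Methods start at $\theta_0=0$, and $T\in\mathbb N\cup\{\infty\}$ is the first index at which $\theta_T$ solves (1).

### 1.1 Gradient Descent and the Batch Perceptron

Take step sizes $\gamma_t>0$ and write $\Gamma_t:=\sum_{s<t}\gamma_s$. Gradient descent on the average logistic loss is

$$\theta_{t+1}=\theta_t+\frac{\gamma_t}{n}\sum_{i=1}^n\frac{b_i}{1+\exp(b_i^\top\theta_t)}.\tag{LR+GD}$$

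If all steps are multiplied by $\lambda\to\infty$, the iterates divided by $\lambda$ follow

$$\theta_{t+1}=\theta_t+\frac{\gamma_t}{n}\sum_{i\in S_t}\omega_{i,t}b_i,\qquad S_t:=\{i:b_i^\top\theta_t\le0\}.\tag{Batch Perceptron}$$

Here $\omega_{i,t}=1$ if $b_i^\top\theta_t<0$, and $\omega_{i,0}=1/2$. At later ties we allow any $\omega_{i,t}\in[1/2,1]$. This covers both the definition of Tyurin (2024), which uses $1$, and the exact limit, which uses $1/2$.

Tyurin (2024) proved $T=O(nR^2/\mu^2)$ for constant steps and $T\le R^2/\mu^2$ for the normalized steps $n/|S_t|$.

> **Is the factor $n$ really paid on top of $R^2/\mu^2$? Can a step size schedule replace normalization, and can a better rule beat it?**

### 1.2 Previous Work

**Constant step sizes.** Tyurin (2024) gave a lower bound of $\Omega(n)$ at constant margin. For LR+GD with a large constant step, Crawshaw and Liu (2026) raised it to $\Omega(nR/\mu)$. They also proved the upper bound $O(nR/\mu+(R/\mu)^2\log(R/\mu))$ for $d=2$, so the product $nR^2/\mu^2$ does not occur there. The time until the loss becomes monotone is a different quantity, studied by Wu et al. (2024), Wen et al. (2026), Gong and Li (2026), and Musat and Boumal (2026). The last paper also treats ties in the perceptron limit.

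**Other rules and methods.** Kale et al. (2026) give a predetermined increasing schedule under which the loss of LR+GD decays as $\exp(-\Omega(t^{1/3}))$. At a fixed margin, it solves (1) in $O(\log^3n)$ iterations. With momentum, $O(\sqrt{\log n}\,R/\mu)$ iterations suffice (Wang et al., 2022).

Zhang et al. (2025) prove $\Omega(\min\{\log n,R^2/\mu^2\})$ for first-order batch methods, and Kornowski and Shamir (2024) prove related oracle bounds. These results cover more algorithms than ours. However, their dimension grows with $R/\mu$, and they do not distinguish one step size rule from another.

**Ideas that we use.** Tyurin (2024) and Crawshaw and Liu (2026) slow the method down by placing one rare sample among many repeated ones. Crawshaw and Liu also use, in their upper bound, the fact that oscillations make the iterate grow. Wen et al. (2026) use an auxiliary sample to position the first iterate. Our upper bounds are versions of the argument of Novikoff (1962).

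## 2 Contributions

**1)** We construct four points in $\mathbb R^3$ on which Batch Perceptron needs $\Omega(R^2/\mu^2)$ iterations for *every* sequence of positive steps. Normalization is therefore an optimal rule, even among rules that use an arbitrary line search. (Section 3)

**2)** We determine the optimal complexity for each spike height $\kappa$. The answer, $\Theta((1+n/\kappa)R^2/\mu^2)$, has the two upper bounds of Tyurin (2024) as its endpoints. (Section 4)

**3)** We show that no predetermined schedule removes the factor $n$. Polynomially bounded schedules gain at most a logarithmic factor over a constant step. (Section 5)

**4)** We prove the lower bound $\Omega(nR^2/\mu^2)$ for LR+GD with finite non-increasing steps. (Section 6)

In lower bound proofs for Batch Perceptron we drop the factor $1/n$ and rescale the data freely, since neither changes $S_t$. A sample is *active* at time $t$ if it belongs to $S_t$. The *weight* of a group of samples is the sum of the coefficients $\gamma_t\omega_{i,t}$ that its members have received.

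## 3 No Step Size Rule Beats Normalization

Our main tool is a group of samples that long steps cannot satisfy. Fix $\varepsilon>0$, vectors $p,h$ and an integer $K\ge1$. An *oscillator of size $K$* consists of

- $6K$ copies of $(\varepsilon p,+1)$ and $2K$ copies of $(\varepsilon p,-1)$;
- at least $14K$ copies of each of $(\varepsilon h,+1)$ and $(\varepsilon h,-1)$.

All other samples must be zero in the last coordinate. Write $\theta_t=(\varepsilon\xi_t,r_t)$ and call $\langle x,\xi_t\rangle$ the *score* of a vector $x$. The inner products of $\theta_t$ with the four vectors are $\varepsilon^2\langle p,\xi_t\rangle\pm r_t$ and $\varepsilon^2\langle h,\xi_t\rangle\pm r_t$.

Let $P$ and $H$ denote the weights of the $p$-samples and the $h$-samples. A step in which the oscillator has an active sample satisfies

$$\Delta P+\Delta H\ge K\gamma_t,\qquad \Delta P\le 8K\gamma_t.\tag{2}$$

The unequal multiplicities prevent the $p$-samples from cancelling in the last coordinate. A long step therefore makes $|r|$ large, and the $h$-samples gain weight while bringing it back.

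**Lemma 3.1.** Let $t_0<s$ and $r_{t_0}=0$. Suppose the oscillator has an active sample at each of the times $t_0,\dots,s-1$, and none at time $s$. Count $P$ and $H$ over these steps, and put $G:=\Gamma_s-\Gamma_{t_0}$. Suppose $\varepsilon^2\langle h,\xi_t\rangle\le U$ for $t_0\le t\le s$. If $H\le P/100$, then the steps in $[t_0,s)$ with $\gamma_t<8U/K$ sum to more than $G/20$.

*Proof.* We track $\Phi:=2H+|r|$, which starts at zero.

If an $h$-sample is active, then $\Delta H\ge7K\gamma_t$ and $|\Delta r|\le\Delta H+6K\gamma_t$. Hence $\Delta\Phi\ge K\gamma_t$.

Otherwise $|r_t|<U$ and a $p$-sample is active. The multiplicities then give $K\gamma_t\le|\Delta r|\le6K\gamma_t$, also at ties. Hence $\Delta\Phi\ge\max\{K\gamma_t-2U,\,-6K\gamma_t\}$.

So $\Delta\Phi\ge\frac34K\gamma_t$ if $\gamma_t\ge8U/K$, and $\Delta\Phi\ge-6K\gamma_t$ always. Suppose the shorter steps sum to at most $G/20$. Then a longer step exists, so $|r_s|<U\le KG/8$. Consequently

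$$2H\ge\left(\tfrac34\cdot\tfrac{19}{20}-\tfrac6{20}-\tfrac18\right)KG>\tfrac14KG\ge\tfrac1{32}P,$$

which contradicts $H\le P/100$. ∎

**Theorem 3.2.** There is a dataset in $\mathbb R^3$ with four distinct vectors that satisfies Assumption 1.1, on which Batch Perceptron has $T\ge cR^2/\mu^2$ for every sequence of positive step sizes.

*Proof.* Scale so that $R=\sqrt2$, and put $\varepsilon=\sqrt5\mu$. Take an oscillator of size one with $p=(1,0)$ and $h=(-100,100)$. Use additional $h$-samples to reach $n$ samples. All norms are at most $\sqrt2$, and $\theta_*=(1,2,0)/\sqrt5$ has margin $\mu$.

Let $T<\infty$ and $G=\Gamma_T$. The score of $p$ at time $T$ is $P-100H$, and it must be positive. Thus $H<P/100\le0.08G$. The score of $h$ never exceeds $2\cdot10^4H$, so Lemma 3.1 applies with $U=1600\varepsilon^2G$. It gives $T\cdot12800\,\varepsilon^2G>G/20$, that is, $T\ge c/\varepsilon^2$. ∎

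## 4 The Speedup Equals the Height of the Spikes

We say that the steps have *spike height at most* $\kappa\in[1,\infty]$ if

$$\gamma_i\le\kappa\max\{\gamma_s,\gamma_t\}\qquad\text{for all } s<i<t<T.$$

Every monotone sequence has spike height one, however fast it grows or decays.

**Theorem 4.1.** Let $\kappa\in[1,\infty]$.

1. The rule $\gamma_t=\min\{\kappa,n/|S_t|\}$ has spike height at most $\kappa$. Under Assumption 1.1, it gives $T\le2(1+n/\kappa)R^2/\mu^2$.
2. There is a dataset in $\mathbb R^3$ satisfying Assumption 1.1 on which every sequence of spike height at most $\kappa$ gives $T\ge c(1+n/\kappa)R^2/\mu^2$.

The dataset is fixed first, so the steps in part 2 may depend on it arbitrarily.

*Proof.* **Part 1.** Put $w_t:=\frac{\gamma_t}n\sum_{i\in S_t}\omega_{i,t}$. For $t<T$ we have $\frac12\min\{1,\kappa/n\}\le w_t\le1$. Moreover,

$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2+R^2w_t,\qquad \theta_*^\top\theta_{t+1}\ge\theta_*^\top\theta_t+\mu w_t.$$

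Hence $\sum_{t<T}w_t\le R^2/\mu^2$, which gives the bound. The spike height is at most $\kappa$ because $\gamma_t\in[1,\kappa]$.

**Part 2.** If $\kappa>n/200$, use Theorem 3.2. Otherwise scale so that $R=\sqrt2$, and put $\varepsilon=\sqrt{10}\mu\le0.1$. Take one *light* sample $\ell=(-2\varepsilon,1,\varepsilon)$. Split the other $n-1$ samples as evenly as possible between the *heavy* vectors $(\varepsilon,\pm1,0)$. The direction $(1,0,3)/\sqrt{10}$ has margin $\mu$.

Let $W_t$ and $L_t$ be the heavy and light weights. Then $\theta_t=(\varepsilon(W_t-2L_t),\,r_t,\,\varepsilon L_t)$. Call $t$ *calm* if no heavy sample is active, that is, if $|r_t|<\varepsilon^2(W_t-2L_t)$. At a calm time,

$$\ell^\top\theta_t=r_t-2\varepsilon^2(W_t-2L_t)+\varepsilon^2L_t<\varepsilon^2(3L_t-W_t).$$

Let $T<\infty$ and $W:=W_T$. Since $T$ is calm and $\ell^\top\theta_T>0$, we have $L_T>W/3$.

Let $0=t_0<\dots<t_J$ be the times before $T$ that are not calm. Each adds at least $n\gamma_{t_j}/5$ to the heavy weight. With $g_j:=\max\{\gamma_{t_j},\gamma_{t_{j+1}}\}$, this gives

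$$\sum_{j\le J}\gamma_{t_j}\le\frac{5W}n,\qquad\sum_{j<J}g_j\le\frac{10W}n.$$

A calm step increases $r$ and $L$ by the same amount, and $|r|<\varepsilon^2W$ at calm times. So the steps after $t_J$ add at most $2\varepsilon^2W$ to $L$.

Now consider the $N_j$ calm steps between $t_j$ and $t_{j+1}$. Each is at most $\kappa g_j$. All but the last one together add at most $2\varepsilon^2W$ to $L$. Their total contribution is therefore at most

$$\kappa g_j+\min\{2\varepsilon^2W,\;N_j\kappa g_j\}\le\kappa g_j+\sqrt{2\varepsilon^2W\kappa N_jg_j}.$$

We sum all contributions, use Cauchy–Schwarz with $\sum_jN_j\le T$, and divide by $W$:

$$\frac13<\frac5n+2\varepsilon^2+\frac{10\kappa}n+\sqrt{\frac{20\varepsilon^2\kappa T}n}.$$

The first three terms sum to less than $0.1$. Thus $T\ge n/(400\kappa\varepsilon^2)=nR^2/(8000\kappa\mu^2)$. ∎

For $\kappa=1$, this shows that the bound $nR^2/\mu^2$ of Tyurin (2024) is tight, already with three distinct vectors.

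## 5 Spikes Cannot Be Scheduled in Advance

Theorem 4.1 leaves room for schedules with warm-up, restarts or occasional long steps. The next result covers them.

**Theorem 5.1.** Fix any positive sequence $(\gamma_t)$ and any $N\ge1$, and put $\Lambda:=\log_2(2\Gamma_N/\gamma_0)$. Suppose that one of the following holds:

$$\text{(a)}\quad N\le\frac n{150000};\qquad\qquad\text{(b)}\quad N\le\frac{c\,nR^2}{\Lambda\mu^2}\ \text{ and }\ \Lambda\le cn.$$

Then there is a dataset satisfying Assumption 1.1 on which Batch Perceptron has $\min_ib_i^\top\theta_t<0$ for all $1\le t\le N$. In particular, $T>N$.

Part (b) is proved in Appendix A, and part (a) in Appendix B. The dataset and its dimension depend on the schedule.

Part (a) places no condition on the schedule. For part (b), suppose that $\gamma_t\le\gamma_0(nR/\mu)^{O(1)}$ for $t\le nR^2/\mu^2$, and that $n$ exceeds a large multiple of $\log(R/\mu)$. Then

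$$T=\Omega\!\left(\frac{nR^2}{\mu^2\log(nR/\mu)}\right).$$

The steps may decrease arbitrarily fast and change direction arbitrarily often.

The proof of (b) uses at most one oscillator per doubling of $\Gamma_t$. Each is switched on at the start of a stretch in which short steps contribute little. By Lemma 3.1, it keeps running until it has built up enough weight to keep a single sample misclassified until the next oscillator starts.

*Remark.* On the same dataset, $T>N$ also holds for LR+GD with steps $\lambda\gamma_t$ and all sufficiently large $\lambda$. Let $\hat\theta_t$ be the Batch Perceptron iterates with tie value $1/2$, and put $e_t:=\|\theta_t-\lambda\hat\theta_t\|$. For $t\le N$, the coefficients of the two methods differ by at most $Re_t/4+e^{-a\lambda}$, where $a>0$ does not depend on $\lambda$. By induction, $e_t\le\mathrm{poly}(\lambda)e^{-a\lambda}$, so strict misclassifications persist. For example, the schedule of Kale et al. (2026) needs $O(\log^3n)$ iterations at constant margin, while large multiples of it need $\Omega(n)$.

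## 6 Finite Step Sizes: Decay Does Not Help LR+GD

Because of the schedule of Kale et al. (2026), Theorem 5.1 cannot hold for LR+GD with arbitrary finite steps. A lower bound does hold when the steps never increase, and it loses no logarithm.

**Theorem 6.1** (Proof in Appendix C). Let $n\ge R/\mu$. For every non-increasing positive sequence $(\gamma_t)$, there is a dataset in $\mathbb R^3$ satisfying Assumption 1.1 on which LR+GD has $T\ge c\,nR^2/\mu^2$.

This includes small, moderate and large constant steps. Normalized LR+GD with a large step needs only $O(R^2/\mu^2)$ iterations (Tyurin, 2024). Its worst-case advantage of a factor $n$ therefore holds against every decay schedule.

## 7 Conclusion

**1.** Both batch perceptron bounds of Tyurin (2024) are tight. No positive steps improve on $R^2/\mu^2$, and no monotone steps improve on $nR^2/\mu^2$.

**2.** To match normalization, a rule needs spikes of height $\Omega(n)$, and it must choose its steps using the data.

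**3.** For LR+GD with a predetermined schedule, large steps do not remove the factor $n$. The steps must increase at some point.

## 8 Future Work

**The logarithm.** We do not know whether the factor $\Lambda$ in Theorem 5.1(b) is necessary. It appears because the oscillators lie in orthogonal subspaces, which reduces the margin.

**Random and adaptive steps.** The datasets in Theorems 5.1 and 6.1 depend on the schedule. These theorems do not cover random schedules drawn after the dataset is fixed, or LR+GD with finite data-dependent steps.

## References

- Crawshaw, M.; Liu, M. 2026. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471.
- Gong, X.; Li, A. 2026. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675.
- Kale, S.; Manupriya, P.; Marion, P.; Bach, F.; Raj, A. 2026. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946.
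- Kornowski, G.; Shamir, O. 2024. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
- Musat, A.-A.; Boumal, N. 2026. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748.
- Nesterov, Y. 2018. *Lectures on Convex Optimization*. Springer.
- Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Tyurin, A. 2024. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. arXiv:2412.08424.
- Wang, G.; Hanashiro, R.; Guha, E.; Abernethy, J. 2022. On accelerated perceptrons and beyond. arXiv:2210.09371.
- Wen, H.; Wen, K.; Teng, J. 2026. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459.
- Wu, J.; Bartlett, P. L.; Telgarsky, M.; Yu, B. 2024. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*.
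- Zhang, R.; Wu, J.; Lin, L.; Bartlett, P. L. 2025. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105.

## A Proof of Theorem 5.1(b)

Scale so that $R=\sqrt2$ and $\gamma_0=2$. Then $\theta_1=\sum_ib_i$. Put $D:=10^5$ and $\varepsilon:=4\mu\sqrt\Lambda$, so that $\varepsilon^2N\le32cn$. If $\varepsilon^2>1/D$, then $N\le32Dcn$, and part (a) applies for small $c$. So assume $\varepsilon^2\le1/D$. Define

$$K_*:=1280\varepsilon^2D^2N+5D,\qquad Z:=2K_*.$$

**Step 1: starting times.** We select times backwards, beginning with $N$. Let $t'$ be the time selected last, and suppose $\tau:=\Gamma_{t'}>Z$. Put $I:=\{t<t':\Gamma_{t+1}>\tau/4\}$, and call a step *short* if it is smaller than $\tau/(80|I|)$. We claim that some $t\in I$ with $\Gamma_t\le\tau/2$ has the following property:

> $(*)$ For every $s>t$ with $\Gamma_s-\Gamma_t<\tau/4$, the short steps in $[t,s)$ sum to at most $(\Gamma_s-\Gamma_t)/20$.

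This is a discrete form of the rising sun argument. Suppose no such $t$ exists. Start at $\min I$, where $\Gamma\le\tau/4$, and concatenate intervals violating $(*)$ until $\Gamma$ exceeds $\tau/2$. These intervals end before $\Gamma$ reaches $3\tau/4$, so they lie in $I$. Their short steps sum to more than $\tau/80$, which is impossible because there are at most $|I|$ of them.

Select such a $t$. It is at least $1$, since $\tau/4>\gamma_0$. Repeat until a selected time has $\Gamma_t\le Z$. Label the selected times $t_1<\dots<t_{J+1}=N$, where $J\ge0$, and put $t_0:=1$.

For $1\le j\le J$, let $\tau_j=\Gamma_{t_{j+1}}$ and $I_j$ be the quantities used to select $t_j$. Since $\Gamma_{t_j}\le\Gamma_{t_{j+1}}/2$, we have $J+1\le\Lambda$, and each index lies in at most two sets $I_j$. Put

$$K_0:=\lceil DK_*\rceil,\qquad K_j:=\lceil1280\varepsilon^2D^2|I_j|\rceil+4D\le K_*\quad(1\le j\le J).$$

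Then $\sum_jK_j=O(\varepsilon^2N+\Lambda)$.

**Step 2: the dataset.** We specify vectors $p_j,h_j,l_j,o_j$, for $0\le j\le J$, through their Gram matrix. Its $j$-th diagonal block, in this order, is

$$\begin{pmatrix}1&-100&-1&\alpha_j\\-100&D&-1&0\\-1&-1&D&\beta_j\\\alpha_j&0&\beta_j&D\end{pmatrix},\qquad\alpha_j,\beta_j\in[0,1],\quad\alpha_0=\beta_0=0.$$

The only other nonzero inner products are $\langle l_{j-1},p_j\rangle=\langle l_{j-1},l_j\rangle=-\delta$, where $0<\delta\le1/12$.

Each block has eigenvalues at least $1/2$. To see this, bound the off-diagonal terms of the first row using $200|xy|\le x^2/4+4\cdot10^4y^2$ and $2|xy|\le x^2/8+8y^2$, and the others using $2|xy|\le x^2+y^2$. Each row has at most three entries $-\delta$. So the whole matrix has eigenvalues at least $1/4$, and the vectors exist.

*Stage $j$* of the dataset consists of:

- an oscillator of size $K_j$ built from $p_j$ and $h_j$, with its own coordinate $r^{(j)}$, and with $14K_j$ copies of $(\varepsilon h_j,+1)$ and $18K_j$ copies of $(\varepsilon h_j,-1)$;
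- one sample $\varepsilon l_j$;
- $4000K_j$ copies of $\varepsilon o_j$, if $j\ge1$.

For small $c$ this uses at most $n$ samples. The remaining samples are copies of $\varepsilon o_0$.

All squared norms are at most $1+D\varepsilon^2\le2$. By the eigenvalue bound, some vector of squared norm at most $16(J+1)$ has inner product $1$ with all $4(J+1)$ vectors. The margin is therefore at least $\varepsilon/(4\sqrt\Lambda)=\mu$.

It remains to choose $\alpha_j,\beta_j$ for $j\ge1$. Fix $0<\nu<\min_{t<N}\gamma_t$. We require the scores of both $p_j$ and $l_j$ at time $1$ to equal

$$\delta(\Gamma_{t_j}-\Gamma_{t_{j-1}}-\nu).\tag{3}$$

As $\delta\to0$, these two scores are

$$-3192K_j-1+4000K_j\alpha_j+O(\delta)\qquad\text{and}\qquad D-40K_j+4000K_j\beta_j+O(\delta),$$

where the $O(\delta)$ terms do not involve the unknowns. For small $\delta$, the requirement thus has a solution with $\alpha_j,\beta_j\in(0,1)$.

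At time $1$ we also have $r^{(j)}=(6-2+14-18)K_j=0$, and the score of $h_j$ lies in $(0,32DK_j]$. The samples $\varepsilon o_j$ are never active after time $0$, because all their inner products with other samples are nonnegative.

**Step 3: the trajectory.** We show by induction on $j$ that $l_j$ has a negative score throughout $[t_j,t_{j+1}]$, and that stage $j$ is inactive during $[1,t_j)$. This proves the theorem.

For $1\le t\le t_1$, the score of $l_0$ is at most $-40K_0+DZ<0$.

Let $j\ge1$. While stages $j,j+1,\dots$ are inactive, only $l_{j-1}$ can change their scores. It is inactive during $[1,t_{j-1})$ and strictly misclassified during $[t_{j-1},t_j]$. By (3), these stages remain inactive during $[1,t_j)$. At time $t_j$, the scores of $p_j$ and $l_j$ equal $-\delta\nu$.

Count the weights $P,H$ of oscillator $j$ from time $t_j$. The other stages can only lower the scores of $p_j$ and $l_j$, and they do not affect $h_j$. Hence, for $t\ge t_j$,

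$$\langle p_j,\xi_t\rangle<P-100H,\qquad\langle h_j,\xi_t\rangle\le16D\tau_j+DH,\qquad\langle l_j,\xi_t\rangle<D(\Gamma_t-\Gamma_{t_j})-(P+H).\tag{4}$$

The middle inequality uses $2K_j\le Z<\tau_j$.

Let $s>t_j$ be the first time at which oscillator $j$ has no active sample, with $s=\infty$ if there is none. For $t\le s$, inequality (2) gives $P+H\ge K_j(\Gamma_t-\Gamma_{t_j})$. The score of $l_j$ is then negative by (4). To cover $s<t\le t_{j+1}$, it suffices to show that $P+H\ge D\tau_j$ at time $s$.

Suppose not. Then (2) gives $\Gamma_s-\Gamma_{t_j}<D\tau_j/K_j\le\tau_j/4$. The score of $p_j$ is positive at time $s$, so $H<P/100$. By (4), Lemma 3.1 applies with $U=2\varepsilon^2D^2\tau_j$. Since $8U/K_j\le\tau_j/(80|I_j|)$, its conclusion contradicts $(*)$. ∎

## B Proof of Theorem 5.1(a)

At constant margin we cannot afford many orthogonal stages. Instead we use a chain of positively correlated groups, each of which is active at just one time after the first step. Neighboring groups share a coordinate, as in the classical chain constructions (Nesterov, 2018).

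Scale so that $\gamma_0=2$, and put $Q:=7000N$ and $Z:=10Q$. Define

$$g_1=(1,0,0),\qquad g_2=(-1,1,0),\qquad g_3=(0,-1,1)/100.$$

If $\Gamma_N\le Z$, take one copy of $g_2$ and $n-1\ge2Z$ copies of $g_1$. Then $g_2^\top\theta_t\le-2Z+2(\Gamma_t-1)<0$ for $1\le t\le N$, and we are done. So assume $\Gamma_N>Z$.

**Step 1: times.** We select times backwards, beginning with $N$. Let $t'$ be the time selected last, and suppose $\Gamma_{t'}>Z$. Consider the steps $t$ for which $[\Gamma_t,\Gamma_{t+1}]$ meets $[\Gamma_{t'}/40,\Gamma_{t'}/20]$, and select the longest one.

This produces times $1\le t_0<\dots<t_{J+1}=N$. Write $\tau_j:=\Gamma_{t_j}$, and let $m_j$ be the number of candidates for $t_j$. Then

$$\tau_0\le Z<\tau_1,\qquad\tau_j\le\frac{\tau_{j+1}}{20},\qquad\Gamma_{t_j+1}\ge\frac{\tau_{j+1}}{40},\qquad\gamma_{t_j}\ge\frac{\tau_{j+1}}{40m_j}.$$

The candidate sets are integer intervals that overlap only at endpoints, so $\sum_jm_j\le2N$.

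Fix $0<\nu<\min\{1,\min_{t<N}\gamma_t\}$, and put $\delta:=Q/(\tau_1-2-\nu)\le1/9$. Starting from $V_0=0$, define for $1\le j\le J$

$$w_j:=\tau_{j+1}-\tau_1-\nu-2Q-4V_{j-1},\qquad V_j:=V_{j-1}+w_j,\qquad K_j:=w_j/\gamma_{t_j}.$$

By induction, $V_j\le\tau_{j+1}$ and $w_j\ge\tau_{j+1}-5.5\tau_j\ge0.7\tau_{j+1}$. Hence the $w_j$ increase, $w_1>Q$, and $0.7\le K_j\le40m_j$.

**Step 2: the dataset.** We work in $\mathbb R^3\oplus E$, where $E$ has the orthonormal basis $e_x,e_z,f_1,\dots,f_{J+1}$. In $E$, put

$$l:=\tfrac12(e_z-e_x),\qquad k_j:=2e_x+f_j-3f_{j+1}+\tfrac12\mathbf 1[j=1]\,e_z,\qquad e:=e_x+e_z-\tfrac52f_1,$$

$$o:=e+e_z-\frac1Q\Big(l+\sum_{j=1}^JK_jk_j-\delta e_z\Big).$$

The dataset contains:

- one copy of each of $g_2$, $g_3-\delta e_z$ and $l$;
- $Q$ copies of $o$;
- $\lceil K_j\rceil$ copies of $(K_j/\lceil K_j\rceil)k_j$ for each $j$;
- copies of $g_1$ as the remaining samples. There are at least $2Z$ of them, since $n\ge150000N$.

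We have $\|o-e-e_z\|\le(1+320N)/Q\le1/20$, and all norms are at most $4$. The vector $(100,200,300)+e+e_z$ has norm at most $375$ and inner product at least $1/4$ with every sample. The ratio of radius to margin is thus at most $6000$, so Assumption 1.1 holds after scaling.

**Step 3: the trajectory.** Let $\theta_t^E$ be the $E$-component of $\theta_t$. By the choice of $o$, we have $\theta_1^E=Q(e+e_z)$. We claim that

$$\theta_t^E=Qe+\delta(\tau_1-\nu-\Gamma_t)e_z\qquad(1\le t\le t_1),\tag{5}$$

$$\theta_t^E=Qe-\zeta_te_z+L_tl+\sum_{i\le j}w_ik_i\qquad(t_j<t\le t_{j+1},\ j\ge1),\tag{6}$$

where $L_t:=\Gamma_t-\tau_1$ and $0\le\zeta_t\le\delta(\nu+L_t)$. The term $\zeta_t$ allows for any activity of $g_3-\delta e_z$ from time $t_1$ on. We argue by induction on $t$, checking that the active samples are those that these formulas require.

*The sample $o$.* Both (5) and (6) are nonnegative combinations of $e_z$, the $k_i$, and vectors $e-\delta'e_z$ and $l-\delta'e_z$ with $0\le\delta'\le1/9$. Each of these has norm at most $4$ and inner product at least $1/4$ with $e+e_z$. So $o$ is inactive.

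*Times $1\le t\le t_1$.* Let $W_1,W_2,W_3$ be the weights of $g_1$, $g_2$ and $g_3-\delta e_z$. For $t\le t_0$, we have $g_2^\top\theta_t\le-W_1+2(\Gamma_t-1)<0$. Hence, for $t\le t_1$,

$$W_2\ge\min\{\Gamma_t,\tau_1/40\}-1>(\Gamma_t-1)/50\ge W_3/50.$$

It follows that

$$(g_3-\delta e_z)^\top\theta_t=\frac{W_3/50-W_2}{100}-\delta e_z^\top\theta_t<0.$$

The vector $e$ is orthogonal to $l$ and $k_1$, while $\langle e,k_i\rangle=2$ for $i\ge2$. By (5), none of $l,k_1,\dots,k_J$ is active before $t_1$. At $t_1$, only $l$ and $k_1$ are active, and both are strictly misclassified.

*Times $t_j<t\le t_{j+1}$ with $j\ge1$.* First,

$$l^\top\theta_t\le\tfrac12L_t-\tfrac34V_j\le\left(\tfrac12-\tfrac34\cdot0.7\right)\tau_{j+1}<0.$$

Put $\hat w_i:=w_i$ for $i\le j$ and $\hat w_i:=0$ for $i>j$. Let $d_t:=\tau_{j+1}-\nu-\Gamma_t>-1$. By (6) and the definition of $w_j$,

$$k_i^\top\theta_t=d_t+3w_j+10\hat w_i-3\hat w_{i-1}-3\hat w_{i+1}\qquad(i\ge2),$$

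$$k_1^\top\theta_t=d_t+3w_j+\tfrac{41}4w_1-3\hat w_2-2Q+\tfrac14L_t-\tfrac12\zeta_t.$$

These values are positive for $i\ne j+1$, because the $w_i$ increase and exceed $Q$. For $i=j+1$ the value is $d_t$, which is positive before $t_{j+1}$ and equals $-\nu$ at $t_{j+1}$. So group $j+1$ is active exactly at time $t_{j+1}$, and it adds $\gamma_{t_{j+1}}K_{j+1}k_{j+1}=w_{j+1}k_{j+1}$.

This completes the induction. At every time $1\le t\le N$, either $g_3-\delta e_z$ or $l$ is strictly misclassified. ∎

## C Proof of Theorem 6.1

Multiplying the data by $a$ and the steps by $a^{-2}$ preserves all values $b_i^\top\theta_t$. So let $R=\sqrt2$ and $\varepsilon:=\sqrt5\mu\in[1/n,1]$. Put $m:=\lfloor n/10\rfloor$ and $q:=m/n\in[1/11,1/10]$. The dataset has three groups:

- $m-1$ copies of each of $(\varepsilon,\pm1,0)$;
- one copy of each of $(-3\varepsilon/5,\pm1,4\varepsilon/5)$;
- $n-2m$ copies of $(1,\phi,0)$, where $\phi\in[0,1/4]$ is chosen in Step 2.

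The direction $(1,0,2)/\sqrt5$ has margin $\mu$. Assume $T<\infty$.

**Step 1: the rare pair is corrected slowly.** Write $\theta_t=(x_t,r_t,z_t)$, and put $u_t:=\varepsilon x_t$ and $v_t:=\varepsilon(3x_t-4z_t)/5$. The first two groups have inner products $u_t\pm r_t$ and $-v_t\pm r_t$ with $\theta_t$. So a solution requires $v_t<0$.

Let $H_t,L_t,F_t$ be the sums of $\frac1n(1+\exp(b_i^\top\theta_t))^{-1}$ over the three groups. Then $L_t\le2/n$, and

$$u_{t+1}-u_t=\gamma_t\left(\varepsilon^2H_t+\varepsilon F_t-\tfrac35\varepsilon^2L_t\right),\qquad v_{t+1}-v_t=\gamma_t\left(\tfrac35(\varepsilon^2H_t+\varepsilon F_t)-\varepsilon^2L_t\right).$$

If $H_t\ge10/n$, then $\Delta u\ge\frac{22}{25}\gamma_t\varepsilon^2H_t$ and $\Delta v\ge\frac25\Delta u$. In every step, $\Delta v\ge-2\gamma_t\varepsilon^2/n$. Also, $z_t\ge0$.

Consequently, if $H_t\ge10/n$ for all $t<\tau$, then $u_t$ is nondecreasing and $0\le\frac25u_t\le v_t\le u_t$ for $t\le\tau$. In that case

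$$T>\tau\qquad\text{and}\qquad\Gamma_T-\Gamma_\tau\ge\frac{nu_\tau}{5\varepsilon^2}.\tag{7}$$

While $0\le u_t\le\log(n/240)$, we have $H_t\ge e^{-u_t}/24\ge10/n$. Apply (7) at the first time that $u_t$ exceeds $\log(n/240)$, which is at least $\frac25\log n$. This gives

$$\Gamma_T\ge\frac{n\log n}{13\varepsilon^2}.\tag{8}$$

**Step 2: a lasting oscillation.** Put $B:=176\log(4/\varepsilon)$ and $A_t:=q\gamma_t$. The times $t\ge1$ with $\gamma_t\ge\max\{B,\varepsilon^2\Gamma_t\}$ form an interval $\{1,\dots,M\}$. It is finite because $\Gamma_t\ge t\gamma_t$. If it is empty, put $M=0$, $\phi=0$ and $\tau=1$.

Otherwise, define $\bar\rho_M:=A_M/2$, and $\bar\rho_t:=A_t-\bar\rho_{t+1}$ for $1\le t<M$. Since $A_t$ is non-increasing, backward induction gives

$$A_M/2\le\bar\rho_t\le A_t-A_M/2.$$

Choose $\phi:=2\bar\rho_1/((1-2q)\gamma_0)$. Then $r_1=\bar\rho_1$ and $\phi\le2q/(1-2q)\le1/4$. Let $\tau$ be the smaller of $M+1$ and the first time with $u_t>A_M/8$.

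Put $\rho_t:=(-1)^{t-1}r_t$. We show by induction that, for $1\le t<\tau$,

$$|\rho_t-\bar\rho_t|\le\varepsilon^2q\Gamma_t/4\qquad\text{and}\qquad H_t\ge1/24.$$

Note that $H_0=(m-1)/n\ge1/24$ and $\rho_1=\bar\rho_1$. Suppose the first inequality holds at $t$ and the second holds before $t$. Since $\varepsilon^2q\Gamma_t\le A_M$, we get $A_M/4\le\rho_t\le A_t$. We also have $0\le v_t\le u_t\le A_M/8$ and $x_t\ge x_1\ge0.4\gamma_0$.

Hence the $m$ samples of the first two groups whose second coordinate is opposite in sign to $r_t$ have inner products at most $-A_M/8$. All other samples have inner products at least $A_M/8$. This gives $H_t\ge1/24$. Since $A_M\ge16\log(4/\varepsilon)$, it also gives

$$|\rho_{t+1}-(A_t-\rho_t)|\le\gamma_t\big(2q+(1-2q)\phi\big)e^{-A_M/8}\le\varepsilon^2q\gamma_t/4,$$

which completes the induction. So (7) holds for this $\tau$.

**Step 3: three cases.**

*Case $\tau\le M$.* Then $u_\tau>A_M/8$, so (7) gives $\Gamma_T\ge n\gamma_M/(440\varepsilon^2)$. On the other hand, $\Gamma_T\le\Gamma_M+T\gamma_M\le\gamma_M(\varepsilon^{-2}+T)$. Thus $T\ge(n/440-1)/\varepsilon^2$.

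*Case $\tau=M+1$ and $\gamma_\tau<\varepsilon^2\Gamma_\tau$.* Then $u_\tau\ge\frac{22}{25}\cdot\frac1{24}\varepsilon^2\Gamma_\tau\ge\gamma_\tau/28$. Since $\Gamma_T-\Gamma_\tau\le T\gamma_\tau$, inequality (7) gives $T\ge n/(140\varepsilon^2)$.

*Case $\tau=M+1$ and $\varepsilon^2\Gamma_\tau\le\gamma_\tau<B$.* Then $\Gamma_T\le B(\varepsilon^{-2}+T)$, and $B\le176\log(4n)\le203\log n$. By (8), $T\ge(n/2639-1)/\varepsilon^2$.

In every case, $T\ge n/(4000\varepsilon^2)=nR^2/(40000\mu^2)$. ∎
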